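# Convex Certificates Cannot Beat the √d Loss of Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing converts any classifier on $\mathbb R^d$ that is robust at $\ell_2$ radius $\rho$ into one that is certified at radius of order $\rho/\sqrt d$. Competing defenses try to avoid this loss by designing a network together with a convex relaxation. We prove that in the worst case they cannot. We construct a task that a polynomial-size classifier solves at radius $\Omega(\sqrt d)$, but on which no classifier with polynomial-size semidefinite certificates does noticeably better than chance at radius $\operatorname{polylog}(d)$. Certificates of size $\exp(d^{\Omega(\epsilon)})$ can still be forced to lose a factor $d^{1/2-\epsilon}$. The same holds for $\ell_\infty$. The theorem uses no complexity assumption. It covers Lipschitz networks of any depth, linear bound propagation through up to $d^{\Omega(1)}$ layers, and linear and semidefinite programming relaxations.

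## 1 Introduction

A certified defense returns a prediction together with a radius within which no adversary can change it. There are two main ways to build one. The first trains a network so that a convex relaxation, or a bound on its Lipschitz constant, proves it robust. The second is randomized smoothing, which takes a majority vote of an arbitrary base classifier under Gaussian noise.

Cohen, Rosenfeld and Kolter (2019) proved the tight guarantee for smoothing and found that it outperformed the convex methods of the time. They suggested two reasons: certified training restricts what a network can express, and the decision boundaries of an expressive network may be too hard to reason about.

Smoothing has a cost of its own. Noise of standard deviation $\sigma$ has norm about $\sigma\sqrt d$, while a practical number of samples certifies a radius of a few $\sigma$. So from a base classifier that is robust at radius $\rho$, smoothing guarantees a certified radius of only about $\rho/\sqrt d$. One might hope that a large enough network, with a strong enough relaxation, could always recover most of $\rho$.

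We show that this hope is false. The lower bound quantifies over all classifiers and all semidefinite certificates of a given size, so it applies to every architecture and training method. Table 1 summarizes it.

| | $\ell_2$ radius | $\ell_\infty$ radius |
|---|---|---|
| True robustness of a polynomial-size classifier | $\Omega(\sqrt d)$ | $\Omega(1)$ |
| Certified by smoothing that classifier | $\Omega(1)$ | $\Omega(1/\sqrt d)$ |
| Certifiable, for any classifier, with size $2^k$ | $<k^C$ | $<k^C/\sqrt d$ |

*Table 1. Radii on the task of Theorem 1, whose inputs have norm $O(\sqrt d)$. The last row concerns accuracy noticeably above chance.*

The result has limits. It is a worst-case statement about a synthetic task, and the constant $C$ is large. It does not apply to exact solvers, or to bound propagation through arbitrarily many layers.

The proof constructs a *pseudo-noise* operator. On low-degree polynomials, this operator acts like a tiny random perturbation of the input. On a correct classifier, it acts like a jump to the other class. No real noise can do both, but we show that no small semidefinite program can detect the difference.

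## 2 Related Work

**Certified defenses.** Deterministic certificates come from linear relaxations (Wong and Kolter, 2018; Weng et al., 2018; Zhang et al., 2018), semidefinite relaxations (Raghunathan et al., 2018), and Lipschitz bounds (Tsuzuku et al., 2018; Anil et al., 2019; Fazlyab et al., 2019). Lipschitz networks now reach a billion parameters (Hu et al., 2026), and they are universal when their size is unrestricted (Murari et al., 2026). What remains is the question of size.

**Barriers to certification.** NP-hardness results (Katz et al., 2017; Weng et al., 2018) and the relaxation barrier of Salman et al. (2019) concern verifying a given network. They leave open that some other network for the same task is easy to verify. Bubeck et al. (2019) give tasks whose robust classifiers are hard to learn.**Randomized smoothing.** Smoothing was introduced as a certified defense by Lecuyer et al. (2019). Yang et al. (2020), Blum et al. (2020) and Kumar et al. (2020) show that changing the noise distribution does not remove its dependence on dimension. Those bounds concern smoothing alone. We know of no earlier unconditional proof of the full $\sqrt d$ loss for semidefinite certificates, or even for products of spectral norms.

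**Lower bounds for relaxations.** We model certificates by factorizations, following Yannakakis (1991) and Gouveia et al. (2013). Hrubeš (2020) relates factorizations of shifted distance matrices to circuit size. The closest lower bounds that we know are for constant-factor approximation of constraint satisfaction problems: Lee et al. (2015) prove superpolynomial bounds for semidefinite programs, and Kothari et al. (2017) prove weakly exponential bounds for linear programs.

We borrow several ideas. Low-degree truncation is in the spirit of pseudo-calibration (Barak et al., 2016). Replacing many small random steps one at a time, while tracking a smoothed local norm, comes from generators for polynomial threshold functions (Kane, 2011; O'Donnell et al., 2020; Kelley and Meka, 2022). Efficiently decodable codes were used to defeat low-degree tests by Holmgren and Wein (2021).

## 3 Semidefinite certificates

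Let $\mathcal X=[-\sqrt d,\sqrt d]^d$, and let $g:\mathcal X\to\{A,B\}$ be any classifier. Write $\langle P,Q\rangle=\operatorname{Tr}(PQ)$. Logarithms are in base two.

A *feature map of size $s$* is a function $Q$ from $\mathcal X$ to symmetric matrices of a fixed dimension at most $s$, with $0\preceq Q(y)\preceq I$. A *certificate of $\ell_2$ radius $r$ at $x$* is a pair $P_0,P_1\succeq0$, each of trace at most $s$, such that

$$-1=\langle P_0,Q(y)\rangle+(r^2-\|y-x\|_2^2)\,\langle P_1,Q(y)\rangle\quad\text{for all }y\in\mathcal X\text{ with }g(y)\ne g(x).\tag{1}$$

The right side is nonnegative on the ball of radius $r$ around $x$, so (1) proves that $g$ is constant there. A *certificate of $\ell_\infty$ radius $r$* uses $d+1$ such matrices and the identity

$$-1=\langle P_0,Q(y)\rangle+\sum_{i=1}^d\big(r^2-(y_i-x_i)^2\big)\langle P_i,Q(y)\rangle.\tag{2}$$

For a neural network, $Q(y)$ holds products of activations and slacks of constraints. The $P_i$ are the dual solution that the certifier finds at $x$.

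### 3.1 Lower bound

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For all integers $d\ge C$ and $\log d\le k\le d^c$, there are distributions $\mathcal D_A,\mathcal D_B$ on $\mathcal X$ such that:*

1. *Some classifier $f$, computable by a circuit of size $d^C$, is robust. For each class, with probability at least $1-2/d$ over $x$ from that class, $\|x\|_2\le2\sqrt d$ and $f(x+\delta)$ is correct for all $\|\delta\|_2\le c\sqrt d$.*
2. *No classifier is certifiable. Fix any $g$ and any feature map of size $2^k$. Call $x$ certified if it has a certificate of $\ell_2$ radius at least $k^C$, or of $\ell_\infty$ radius at least $k^C/\sqrt d$. Then*
$$\mathbb P_{\mathcal D_A}\big(g(x)=A\text{ and }x\text{ is certified}\big)+\mathbb P_{\mathcal D_B}\big(g(x)=B\big)\le1+2^{-k}.$$

Some remarks on Theorem 1:

- With balanced classes, certified accuracy is at most $\frac12+2^{-k-1}$. A constant classifier attains $\frac12$.
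- The classifier, the feature map and the map $x\mapsto(P_i)$ may depend on the task and need not be efficiently computable.
- With $k=\lceil\log^2d\rceil$, one family of tasks forces a loss of $\sqrt d/\operatorname{polylog}(d)$ on all polynomial-size certificates. With $k=\lfloor d^{\epsilon/C}\rfloor$ and $\epsilon$ small, certificates of size $2^k$ lose a factor $\Omega(d^{1/2-\epsilon})$.

Smoothing matches this bound, because it never loses more than $O(\sqrt d)$.

**Proposition 1.** *Suppose $f$ is constant on the $\ell_2$ ball of radius $\rho$ around $x$. Run the procedure* CERTIFY *of Cohen et al. with $\sigma=\rho/(2\sqrt d)$, $n_0=n=100$ and $\alpha=0.001$. With probability at least $1-200e^{-d/2}$, it returns $f(x)$ and a radius of at least $\rho/(2\sqrt d)$.*

*Proof.* Each sample leaves the ball with probability at most $e^{-d/2}$. If none does, the returned radius is $\sigma\Phi^{-1}(0.001^{1/100})\ge\sigma$, where $\Phi$ is the Gaussian distribution function. ∎

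### 3.2 Pseudo-noise

Our inputs are built from *tables* $Y\in\Sigma^{n\times2\ell}$, where the alphabet size $q=|\Sigma|$ is a power of two. We use the following terms.

- A function of a table is *row-symmetric* if permuting the entries within any row leaves it unchanged.
- It has *degree at most $m$* if it is a sum of functions of at most $m$ entries each.
- A random column is *$D$-wise uniform* if any $D$ of its entries are independent and uniform.
- A distribution on tables is *admissible* if its columns are independent, the first $\ell$ are $D$-wise uniform, and the rest are uniform.

Let $F=\sum_SF_S$ be the Efron–Stein decomposition under the uniform distribution, indexed by sets $S$ of entries. Let $U$ be the operator that averages over resampling each entry independently with probability $\gamma$, so that $UF_S=(1-\gamma)^{|S|}F_S$. Let $\Pi$ delete every $F_S$ for which $S$ has more than $m$ entries in one of the first $\ell$ columns. The pseudo-noise operator is
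$$\Lambda=\Pi U^m.$$
For a symmetric matrix $M$, write $\operatorname{neg}(M)=\max(0,-\lambda_{\min}(M))$.

**Theorem 2.** *There is an absolute constant $C_0\in\mathbb N$ with the following property. Let $n\ge2$, let $m$ be a positive multiple of $4$, and suppose*
$$K=6400n^3m,\qquad\gamma=2^{18}K/\ell\le1,\qquad D\ge(m\log(nq))^{C_0}.$$
*Let $H$ be a row-symmetric function into $s\times s$ symmetric matrices, with $0\preceq H\preceq I$. Then for every admissible $\mu$,*
$$\mathbb E_\mu\operatorname{neg}(\Lambda H)\le11\,s\sqrt\ell\,2^{-m/3}.$$

Appendix A proves both theorems in full. Here is the outline.

*Proof sketch of Theorem 1.* In class $B$ the table is uniform. In class $A$, its first $\ell$ columns are codewords of a folded Reed–Solomon code. The input is a linear sketch of the row histograms, in dimension $d=\ell\cdot k^{O(1)}$. A robust classifier decodes the sketch and counts codewords.

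Apply $\Lambda$ to (1) at a point of class $A$. The operator $U^m$ resamples only $k^{O(1)}$ entries, so the ball constraint appears to hold. By Theorem 2, the right side is then essentially nonnegative. Hence $\Lambda$ gives the event $g=B$ essentially no mass at a certified point. But on average over class $A$, this mass equals the accuracy of $g$ on class $B$.

*Proof sketch of Theorem 2.* Write $M=UH$ as $M^2+(M-M^2)$. The second term lies between $0$ and $I/4$, so we can smooth it and split it again. After $m$ rounds only smoothed squares remain, up to an error of $4^{-m}$.

It then suffices to show that $\Pi(M^2)\approx(\Pi M)^2$ under $\mu$. We prove this by changing one column at a time. Matching moments does not settle it, because $\Pi M$ may have heavy tails. We instead use row symmetry to show that only a few entries of the changed column matter much, and that a depth-three circuit can find them.

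### 3.3 Practical certifiers

The next two propositions, proved in Appendix B, place the standard methods inside our definition. In both, $g$ is the sign of a score $F$ computed by a ReLU network.

**Proposition 2.** *Suppose the network has $W$ units, with any depth and any weights. Suppose $F$ is proved $L$-Lipschitz by a product of spectral norms or, more generally, by LipSDP with diagonal multipliers. Then one feature map of size $\operatorname{poly}(d,W)$ gives a certificate of $\ell_2$ radius $R/2$ at every $x$ with $R=|F(x)|/L\ge1/d$.*

**Proposition 3.** *Suppose the network has $T$ layers, and that $d$, the widths, and the magnitudes of the weights and biases are at most $W$. Let $0<\kappa\le1$. Then one feature map of size $W^{O(T)}/\kappa$ gives a certificate of $\ell_2$ radius $r\in[1/d,d]$ wherever linear back-substitution proves margin $\kappa$ at that radius.*

Linear back-substitution includes the methods of Wong and Kolter (2018), Weng et al. (2018) and Zhang et al. (2018). Sum-of-squares proofs over the activations already have the form (1), with $Q$ the direct sum of the moment and localizing matrices. Their size accounts for both the dimension of these matrices and the magnitude of the numbers involved.

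## 4 Conclusion

A small robust classifier may exist even though no classifier has small convex certificates at a comparable radius. The gap can be $\sqrt d$ up to logarithmic factors, which is the loss that randomized smoothing incurs without inspecting the classifier at all. A general method that improves this exponent must therefore either exploit structure in the data or use reasoning that small semidefinite programs cannot express.

## A Proofs of Theorems 1 and 2

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. For a function of a table, $\|F\|_{L^2}$ is its $L^2$ norm under the uniform distribution.

A *random cube* $\mathcal C$ on a set of entries draws two independent uniform symbols for each of those entries. Its vertices are the ways of choosing one of the two symbols for every entry. We write $\|F\|_{p,\mathcal C}$ for the $L^p$ norm over the vertices.

We use three known results.

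**Bonami's inequality** (O'Donnell, 2014, Chapter 9). If $F$ has degree at most $a$ on a Boolean cube, then $\|F\|_{4,\mathcal C}\le3^{a/2}\|F\|_{2,\mathcal C}$. This extends to vector-valued $F$ by Minkowski's inequality.

**Braverman's theorem** (2010). Consider a depth-three AND/OR circuit of size $S$. Under any $(\log(S/\epsilon))^{O(1)}$-wise uniform distribution on bits, its acceptance probability is within $\epsilon$ of that under the uniform distribution.

**Sparse recovery** (Baraniuk et al., 2008; Needell and Tropp, 2009). There is an absolute constant $C_1$ such that, whenever $d\ge C_1N\log N'$, some $V\in\{\pm1\}^{d\times N'}$ has the following two properties for all $N$-sparse $h$ with $\|h\|\le N$. First, $\|Vh\|\le2\sqrt d\|h\|$. Second, given $Vh/\sqrt d+e$, a polynomial-time algorithm returns $\hat h$ with $\|\hat h-h\|\le C_1\max(1,\|e\|)$.

### A.1 Changing one column

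Fix $0<\tau\le1$ and put $\chi(t)=t^2/(t^2+\tau^2)$. This function is $1/\tau$-Lipschitz. The parameters are those of Theorem 2.

**Lemma 3.** *Let $R$ be a vector-valued, row-symmetric function of degree at most $2m$ on $\Sigma^{n\times(K+1)}$. Write $u$ for its first column, and let $\mathcal C$ be an independent random cube on the other columns. Then $\mathbb E\,\chi(\|R(u,\cdot)\|_{2,\mathcal C})$ changes by at most $9\cdot2^{-m}$ when a uniform $u$ is replaced by a $D$-wise uniform one.*

*Proof.* Draw an independent uniform column $u'$. For $J\subseteq[n]$, let $\Psi_J\in L^2(\mathcal C)$ be $R$ with its first column set to $u$ on the rows in $J$ and to $u'$ elsewhere. For $I\subseteq J^c$, put
$$\nabla_I\Psi_J=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\Psi_{J\cup I'}.$$
This depends on $u$ only through $u_{I\cup J}$, and it vanishes when $|I|>2m$. Also,
$$R(u,\cdot)=\sum_{I\subseteq J^c}\nabla_I\Psi_J.\tag{3}$$
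Call $J$ a *core* if $|J|<m$ and $\|\nabla_I\Psi_J\|\le(6n)^{-|I|}\|\Psi_J\|$ for all $I\subseteq J^c$.

*Step 1: if $u$ is uniform, a core exists with probability at least $1-2^{-m}$.*

Generate $(u,u',\mathcal C)$ as follows. First draw $K+1$ uniform pairs of symbols in every row, and condition on them. They turn $R$ into a polynomial $\tilde R$ of degree at most $2m$ in signs $\varepsilon_{ij}$. Then choose a uniform index $j_i$ independently in each row $i$. Pair $j_i$ becomes $(u_i,u_i')$, and the other pairs form $\mathcal C$. By row symmetry, $\Psi_J$ is $\tilde R$ with $\varepsilon_{ij_i}=1$ for $i\in J$ and $\varepsilon_{ij_i}=-1$ for $i\notin J$.

Let $\tilde R_J$ be $\tilde R$ with only the substitutions for $i\in J$ made. For nonempty $I\subseteq J^c$, let $\partial_I\tilde R_J$ be the sum of its monomials that contain every $\varepsilon_{ij_i}$ with $i\in I$. Put $\theta=1/(20n)$. Call $(J,I)$ a *jump* if
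$$\|\partial_I\tilde R_J\|>\theta^{|I|}\|\tilde R_J\|,$$
where the norms are in $L^2$ over the free signs. This event depends only on the indices $j_i$ with $i\in I\cup J$.

Given the indices in $J$, each monomial is included in $\partial_I\tilde R_J$ with probability at most $(2m/K)^{|I|}$. By Parseval's identity and Markov's inequality, the jump has conditional probability at most
$$\Big(\frac{2m}{K\theta^2}\Big)^{|I|}=(8n)^{-|I|}.$$

Start from $J=\emptyset$, and replace $J$ by $J\cup I$ as long as some $(J,I)$ is a jump. There are at most $(2n)^b$ sequences of disjoint nonempty sets of total size $b$. Each is a sequence of jumps with probability at most $(8n)^{-b}$. So $|J|$ reaches $m$ with probability at most $\sum_{b\ge m}4^{-b}\le2^{-m}$.

Otherwise we stop at some $J$ with $|J|<m$ and no jump. Expand
$$\tilde R_J=\sum_{I\subseteq J^c}\tilde R_{J,I}\prod_{i\in I}\varepsilon_{ij_i},\qquad\tilde R_{J,I}\in L^2(\mathcal C).$$
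Then $\|\tilde R_{J,I}\|\le\theta^{|I|}\|\tilde R_J\|$, and $\sum_{I\ne\emptyset}\theta^{|I|}\le0.06$. Two uses of the triangle inequality give $\|\Psi_J\|\ge0.88\|\tilde R_J\|$. For nonempty $I$,
$$\|\nabla_I\Psi_J\|\le2^{|I|}\sum_{I'\supseteq I}\|\tilde R_{J,I'}\|\le1.06\,(10n)^{-|I|}\|\tilde R_J\|\le(6n)^{-|I|}\|\Psi_J\|.$$
So $J$ is a core.

*Step 2: approximation by circuits.*

Fix $u'$ and $\mathcal C$. Order the sets $J$, and let $E_J$ be the event that $J$ is the first core. By (3),
$$1-\chi(\|R(u,\cdot)\|)=\frac{\tau^2}{\tau^2+\|\Psi_J\|^2}\cdot\frac1{1+Z_J},\qquad Z_J=\sum_{(I,I')\ne(\emptyset,\emptyset)}\frac{\langle\nabla_I\Psi_J,\nabla_{I'}\Psi_J\rangle}{\tau^2+\|\Psi_J\|^2}.$$
Clip each term of $Z_J$ to absolute value $(6n)^{-|I|-|I'|}$. This changes nothing on $E_J$, and these bounds sum to at most $e^{1/3}-1<\frac12$. Define
$$G(u)=\sum_{|J|<m}\mathbf 1_{E_J}\,\frac{\tau^2}{\tau^2+\|\Psi_J\|^2}\sum_{a<m}(-Z_J)^a.$$
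Then, for every $u$,
$$\big|1-\chi(\|R(u,\cdot)\|)-G(u)\big|\le2^{1-m}+\mathbf 1[\text{no core}].\tag{4}$$
Expanding the powers writes $G$ as a sum of terms $\mathbf 1_{E_J}\varphi$. Each $\varphi$ depends on at most $5m^2$ symbols of $u$, and the sup norms of all the $\varphi$ sum to at most $2n^m$.

Being a core is a conjunction of $n^{O(m)}$ conditions on at most $3m$ symbols each. So each $E_J$, and the event that there is no core, has a depth-three circuit of size $(nq)^{O(m)}$ in the bits of $u$.

Conditioning on $5m^2$ symbols leaves the others $(D-5m^2)$-wise uniform. For $C_0$ large, Braverman's theorem shows that the conditional probability of each of these events changes by at most $(2n)^{-m}$ when we change the law of $u$. Hence $\mathbb EG$ changes by at most $2^{1-m}$, and the probability of having no core changes by at most $2^{-m}$.

Average over $u'$ and $\mathcal C$, and apply (4) and Step 1 under both laws. The total change is at most $(2+3+4)2^{-m}$. ∎

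### A.2 Proof of Theorem 2

Call the last $K$ columns of the table *reserved*. For $j\le\ell$, let $\mathcal B_j$ be the set of entries in column $j$ and the reserved columns. With $j$ understood, put $F^{[a]}=\sum_{|S\cap\mathcal B_j|=a}F_S$.

In the next two lemmas, $M=UH$, where $H$ is a row-symmetric function into symmetric matrices with $\|H\|\le1$ everywhere.

**Lemma 4.** *For every $j\le\ell$,*
$$3^{a/2}\|M^{[a]}\|_{L^2}\le2^{-8a}\qquad\text{and}\qquad\Big\|\sum_{a>m}(M^2)^{[a]}\Big\|_{L^2}\le2^{-m}.$$

*Proof.* The norm $\|M_S\|_{L^2}$ is unchanged when $S$ is permuted within rows. Under a uniformly random such permutation, any $a$ given entries all land in $\mathcal B_j$ with probability at most $(K/\ell)^a$. Expanding the power below and averaging over permutations gives
$$\sum_a(1+2^{18})^a\|M^{[a]}\|_{L^2}^2\le\sum_S(1+\gamma)^{|S|}(1-\gamma)^{2|S|}\|H_S\|_{L^2}^2\le1.$$
This proves the first claim.

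For the second, take a random cube $\mathcal C$ on $\mathcal B_j$, with the other entries uniform. Let $E=\sum_{a>m/4}M^{[a]}$ and $e=\|E\|_{4,\mathcal C}$. By Bonami's inequality and the first claim, $(\mathbb Ee^2)^{1/2}\le2^{-2m}$.

On $\mathcal C$, the function $(M-E)^2$ has degree at most $m/2$. So the part of $M^2$ of Fourier degree above $m/2$ has $L^2(\mathcal C)$ norm at most $\min(1,2e+e^2)\le3e$.

For any $F$, the expected squared Fourier coefficient at a set $T\subseteq\mathcal B_j$ is $\sum_{S\supseteq T}2^{-|S\cap\mathcal B_j|}\|F_S\|_{L^2}^2$, by orthogonality. If $|S\cap\mathcal B_j|>m$, then at least half of the subsets of $S\cap\mathcal B_j$ have size above $m/2$. Therefore
$$\Big\|\sum_{a>m}(M^2)^{[a]}\Big\|_{L^2}^2\le18\,\mathbb Ee^2\le2^{-2m}.\qquad∎$$

**Lemma 5.** *For every admissible $\mu$, $\ \mathbb E_\mu\operatorname{neg}(\Pi(M^2))\le7\sqrt\ell\,2^{-m/3}$.*

*Proof.* Let $\Pi_j$ be the truncation applied to the first $j$ columns only. Let $\mu_j$ draw those columns as $\mu$ does, and the others uniformly. Put $F_j=\Pi_j(M^2)$, $G_j=\Pi_jM$, and
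$$\Theta_j=\mathbb E\,\chi\big(\|F_j-G_j^2\|_{2,\mathcal C}\big).$$
Here $\mathcal C$ is a random cube on the reserved columns, and the other columns follow $\mu_j$. Note that $\Theta_0=0$.

Since $D\ge2m$, any sum of Efron–Stein components of $F_j$ or $G_j$ has the same second moment under $\mu_j$ as under the uniform distribution. So the bounds of Lemma 4 hold for $F_j$ and $G_j$ under $\mu_j$.

Fix $j\ge1$, and grade by $\mathcal B_j$. Let
$$\bar F=\sum_{a\le m}F_{j-1}^{[a]}=\sum_{a\le m}F_j^{[a]},\qquad\bar G=\sum_{a\le m}G_{j-1}^{[a]}=\sum_{a\le m}G_j^{[a]},\qquad R=\bar F-\bar G^2.$$
For $i\in\{j-1,j\}$,
$$\|F_i-G_i^2-R\|_{2,\mathcal C}\le\|F_i-\bar F\|_{2,\mathcal C}+\|G_i-\bar G\|_{4,\mathcal C}\big(\|G_i\|_{4,\mathcal C}+\|\bar G\|_{4,\mathcal C}\big).$$
Apply Bonami's inequality to each $G_i^{[a]}$, and then Cauchy–Schwarz. Under $\mu_i$, the right side has expectation at most $2^{-m}+4\cdot2^{-8m}\le2^{1-m}$.

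Once the entries outside $\mathcal B_j$ are fixed, $R$ is row-symmetric and has degree at most $2m$. The distributions $\mu_{j-1}$ and $\mu_j$ differ only in column $j$. Lemma 3 therefore gives
$$|\Theta_j-\Theta_{j-1}|\le4\cdot2^{-m}/\tau+9\cdot2^{-m}\le13\cdot2^{-m}/\tau.$$
So $\|F_\ell-G_\ell^2\|_{2,\mathcal C}>\tau$ with probability at most $2\Theta_\ell\le26\ell\,2^{-m}/\tau$.

Since $G_\ell^2\succeq0$, we have $\operatorname{neg}(F_\ell)\le\|F_\ell-G_\ell^2\|$. On the exceptional event we use instead $\operatorname{neg}(F_\ell)\le\|F_\ell\|$ and $\mathbb E_\mu\|F_\ell\|^2\le1$. Thus
$$\mathbb E_\mu\operatorname{neg}(F_\ell)\le\tau+\sqrt{26\ell\,2^{-m}/\tau}.$$
Take $\tau=2^{-m/3}$. ∎

**Proof of Theorem 2.** Define
$$H_0=H,\qquad M_j=UH_j,\qquad H_{j+1}=4(M_j-M_j^2).$$
All of these are row-symmetric and lie between $0$ and $I$. Since $UH_j=M_j^2+H_{j+1}/4$, and $\Pi$ commutes with $U$,
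$$\Lambda H=\sum_{j<m}4^{-j}\,U^{m-1-j}\,\Pi(M_j^2)+4^{-m}\,\Pi H_m.$$
The function $\operatorname{neg}$ is convex and positively homogeneous. Resampling entries preserves admissibility. So Lemma 5, applied to $H_j/\sqrt s$, bounds the expected $\operatorname{neg}$ of the $j$th term by $4^{-j}\cdot7s\sqrt\ell\,2^{-m/3}$. The last term contributes at most $4^{-m}\sqrt s$. Summing proves the theorem. ∎

### A.3 The task and its robust classifier

We take $d$ large and $c$ small. Set
$$m=4k^3,\quad D=k^{6C_0},\quad n=2k^3D,\quad\ell=\Big\lfloor\frac d{nk^3}\Big\rfloor,\quad N=2\ell n,\quad p=\Big\lceil\frac{3\log d}{\log k}\Big\rceil.$$
Then $p\le k$, $\ d^3\le k^p\le d^4$, and $d/k^3\le N\le2d/k^3$.

Let $\mathbb F$ be a field of characteristic two with $nk<|\mathbb F|\le2nk$, and let $\Sigma=\mathbb F^p$. Since $k\le|\mathbb F|\le k^{O(1)}$, we have $d^3\le q\le d^{O(1)}$, and so $\log(nq)\le k^2$. The hypotheses of Theorem 2 hold.

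**The code.** Let $\omega$ generate $\mathbb F^*$, and put $\alpha_i=\omega^{p(i-1)}$ for $i\in[n]$. A polynomial $\phi$ of degree less than $Dp$ gives the codeword whose $i$th symbol is
$$\big(\phi(\alpha_i),\phi(\omega\alpha_i),\dots,\phi(\omega^{p-1}\alpha_i)\big).$$
There are $q^D$ codewords. A random one is $D$-wise uniform, by interpolation.

**The inputs.** A *token* is a pair (row, symbol). Let $h(Y)\in\mathbb R^{nq}$ count the occurrences of each token in $Y$. This vector is $N$-sparse. Take a sparse recovery matrix $V$ with $N'=nq$, and put
$$x(Y)=Vh(Y)/\sqrt N\in\mathcal X.$$
Let $\mu$ be the admissible distribution whose first $\ell$ columns are random codewords. Define $\mathcal D_A$ as the law of $x(Y)$ for $Y\sim\mu$, and $\mathcal D_B$ as its law for uniform $Y$.

**Finding codewords.** Given a set $Z$ of at most $2N$ tokens, we can list in time $d^{O(1)}$ all codewords with at least $n/2$ tokens in $Z$. This is the algorithm of Guruswami and Rudra (2008), which we recall for our parameters.

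Since $k^p>2N$, linear algebra finds a nonzero $\Gamma\in\mathbb F[T_0,\dots,T_{p-1}]$, of degree less than $k$ in each variable, that vanishes at every symbol occurring in $Z$. For a codeword of the required kind, the polynomial $\Gamma(\phi(X),\dots,\phi(\omega^{p-1}X))$ has at least $n/2$ roots. Its degree is less than $kp\cdot Dp\le n/2$, so it is zero.

Modulo the irreducible polynomial $X^{|\mathbb F|-1}-\omega$, we have $\phi(\omega X)=\phi(X)^{|\mathbb F|}$. Hence $\phi$ is a root, in the corresponding extension field, of $\Gamma(T,T^{|\mathbb F|},\dots,T^{|\mathbb F|^{p-1}})$. This polynomial is nonzero and has degree less than $q$. Berlekamp's algorithm finds its roots.

**The classifier.** On input $x(Y)+\delta$, the classifier $f$ does the following.

1. Round the input to $O(\log d)$ bits per coordinate, multiply by $\sqrt{N/d}$, and run sparse recovery.
2. Let $Z$ be the set of tokens with $\hat h\ge\frac12$. If $|Z|>2N$, output $B$.
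3. While some codeword has at least $n/2$ tokens in $Z$, delete those tokens from $Z$.
4. Output $A$ if there were more than $\ell/3$ rounds of deletion, and $B$ otherwise.

**Proof of Theorem 1, part 1.** If $\|\delta\|_2\le c\sqrt d$, then $\|\hat h-h\|^2\le N/128$. So $Z$ initially differs from the support of $h$ in at most $N/32=\ell n/16$ tokens.

In either class, all $N$ tokens of $Y$ are distinct except with probability $N^2/q\le1/d$. When they are distinct, $\|x(Y)\|_2\le2\sqrt d$.

Consider class $A$. Each of the $\ell$ planted codewords ends with fewer than $n/2$ tokens in $Z$. So at least $\ell n/2-\ell n/16$ tokens were deleted, which takes at least $7\ell/16$ rounds.

Consider class $B$. The probability that some codeword has at least $n/4$ tokens in $Y$ is at most
$$q^D\,2^n\,(2\ell/q)^{n/4}\le1/d.$$
If none does, every round deletes at least $n/4$ tokens that do not occur in $Y$. So there are at most $\ell/4$ rounds. ∎

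### A.4 No classifier is certifiable

**Proof of Theorem 1, part 2.** For a function $\varphi$ on $\mathcal X$, write $\Lambda_Y[\varphi]=\Lambda(\varphi\circ x)(Y)$. Let $\mathbf 1_A$ and $\mathbf 1_B$ be the indicators of $g=A$ and $g=B$. Since $D\ge m$ and $\Lambda$ preserves uniform expectations,
$$\mathbb E_{Y\sim\mu}\Lambda_Y[\mathbf 1_B]=\mathbb P_{\mathcal D_B}(g=B).\tag{5}$$

*The pseudo-noise is small.* Put
$$a=10k,\qquad\lambda=m\gamma N=2^{19}mKn,\qquad r_0=8\lambda/\sqrt N.$$
Then $1/\sqrt d\le r_0\le\min(1,k^C/\sqrt d)$ for a suitable $C$.

Fix $Y$, write $x=x(Y)$, and let $z_i(y)=(y_i-x_i)/r_0$. As a function of the table, $z_i^{2a}$ has degree $2a\le m$. So $\Pi$ leaves it unchanged, and $\Lambda_Y[z_i^{2a}]$ is a true expectation under resampling.

The number $T$ of resampled entries is binomial with mean at most $\lambda$, so $\mathbb ET^{2a}\le(\lambda+2a)^{2a}\le(2\lambda)^{2a}$. Each coordinate of $x$ moves by at most $2T/\sqrt N$. Hence
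$$\Lambda_Y[z_i^{2a}]\le2^{-20k}.\tag{6}$$

*The pseudo-noise is nearly positive.* Let $w(y)$ be the vector of all powers $(y_i/\sqrt d)^e$, for $i\le d$ and $0\le e\le a$, divided by $\sqrt{d(a+1)}$. Put $\tilde Q=\mathbf 1_BQ$ and
$$H=\mathbf 1_A\ \oplus\ \big(ww^\top\otimes\tilde Q\big)\ \oplus\ \big(ww^\top\otimes(I-\tilde Q)\big).$$
Then $H\circ x$ is row-symmetric, lies between $0$ and $I$, and has dimension $2^{O(k)}$. Let $\eta(Y)=\operatorname{neg}(\Lambda_Y[H])$. By Theorem 2, $\mathbb E_\mu\eta\le2^{-k^3}$. By linearity, for every $P\succeq0$,
$$\Lambda_Y[\langle P,H\rangle]\ge-\eta(Y)\operatorname{Tr}P.\tag{7}$$
In particular, for every $Y$,
$$\Lambda_Y[\mathbf 1_B]=1-\Lambda_Y[\mathbf 1_A]\le1+\eta(Y).\tag{8}$$

*Certified points.* We may assume that $g$ takes the value $B$ somewhere, since otherwise there is nothing to prove. Suppose that $g(x)=A$ and $x$ is certified.

A certificate of $\ell_2$ radius $r$ gives one of $\ell_\infty$ radius $r/\sqrt d$, by taking every $P_i$ equal to $P_1$. So (2) holds with some $r\ge r_0$. Also $r\le2\sqrt d$, because $g$ is not constant. Absorb $(r^2-r_0^2)\sum_iP_i$ into $P_0$. Then, on all of $\mathcal X$,
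$$-\mathbf 1_B=\langle P_0,\tilde Q\rangle+r_0^2\sum_i(1-z_i^2)\langle P_i,\tilde Q\rangle,\qquad\operatorname{Tr}P_0\le2^{O(k)}.$$
With $\pi(z)=1-z^2+z^{2a}$, this becomes
$$-\mathbf 1_B+r_0^2\sum_iz_i^{2a}\operatorname{Tr}P_i=\langle P_0,\tilde Q\rangle+r_0^2\sum_i\Big(\pi(z_i)\langle P_i,\tilde Q\rangle+z_i^{2a}\langle P_i,I-\tilde Q\rangle\Big).\tag{9}$$

The polynomial $\pi$ is nonnegative on $\mathbb R$, so $\pi=\pi_1^2+\pi_2^2$ with $\pi_1,\pi_2$ of degree at most $a$. View $\pi_1(z_i)$, $\pi_2(z_i)$ and $z_i^a$ as polynomials in $y_i/\sqrt d\in[-1,1]$. On that interval they are bounded by $2(2d)^a$, so their coefficients are at most $2^{O(a)}(2d)^a=2^{O(k^2)}$.

Each of them, and the constant $1$, therefore equals $\langle\xi,w\rangle$ for some $\xi$ with $\|\xi\|\le2^{O(k^2)}$. Since
$$\langle\xi,w\rangle^2\langle P_i,\tilde Q\rangle=\langle\xi\xi^\top\otimes P_i,\ ww^\top\otimes\tilde Q\rangle,$$
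and likewise for $I-\tilde Q$, the right side of (9) is $\langle P,H\rangle$ for some $P\succeq0$ of trace $2^{O(k^2)}$.

Apply $\Lambda_Y$ to (9), and use (6), (7) and $d\le2^k$. This gives
$$\Lambda_Y[\mathbf 1_B]\le2^{-18k}+2^{O(k^2)}\eta(Y).\tag{10}$$

*Averaging.* In (5), use (10) at the certified points with label $A$, and (8) elsewhere:
$$\mathbb P_{\mathcal D_B}(g=B)\le1-\mathbb P_{\mathcal D_A}(g=A\text{ and certified})+2^{-18k}+2^{O(k^2)-k^3}.$$
For large $d$, the last two terms sum to at most $2^{-k}$. ∎

## B Practical certifiers

Write $z_i$ for the pre-activation of unit $i$, and put $a_i=\max(z_i,0)$ and $b_i=\max(-z_i,0)$. The score $F$ and every $z_i$ are affine functions of $(y,a)$.

### B.1 Lipschitz certificates

**Proof of Proposition 2.** Let $\Delta$ denote the value at $y$ minus the value at $x$. LipSDP supplies multipliers $\lambda_i\ge0$ such that
$$L^2\|\Delta y\|^2-(\Delta F)^2-\sum_i\lambda_i\,\Delta a_i(\Delta z_i-\Delta a_i)$$
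is a positive semidefinite quadratic form in $(\Delta y,\Delta a)$. A product of spectral norms is a special case. To see this, sum over layers the identity
$$(\Delta z)^2-(\Delta a)^2=2\Delta a(\Delta z-\Delta a)+(\Delta z-\Delta a)^2.$$
For absolute value and MaxMin activations, use $(\Delta z)^2-(\Delta|z|)^2=4\Delta a(\Delta z-\Delta a)$.

We have
$$\Delta a_i(\Delta z_i-\Delta a_i)=a_i(x)b_i(y)+b_i(x)a_i(y).$$
When $g(y)\ne g(x)$, we also have $(\Delta F)^2=F(x)^2+2|F(x)||F(y)|+F(y)^2$. So for such $y$,
$$\|y-x\|^2-R^2=\langle P(x),Q(y)\rangle,\tag{11}$$
where $P(x)\succeq0$ and $Q=(1,y,a)(1,y,a)^\top\oplus\operatorname{diag}(a,b,|F|)$.

It remains to normalize, which we do by a rescaling in the spirit of Briët et al. (2015). Treat each label of $y$ separately. Restrict to the span of the ranges of the matrices $Q(y)$ with that label, and let $e$ be its dimension. Let $Q_*$ maximize the determinant over their closed convex hull. First-order optimality gives $\operatorname{Tr}(Q_*^{-1}Q(y))\le e$.

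Replace $Q$ by $Q_*^{-1/2}QQ_*^{-1/2}/e$, and $P$ by $eQ_*^{1/2}PQ_*^{1/2}$. Now $Q\preceq I$. Since the left side of (11) is at most $4d^2$, we also have $\operatorname{Tr}P\le4d^2e$. Set this block to zero on the other label, and take the direct sum of the two blocks with the constant $1$.

Finally, for $r=R/2$, equation (11) gives
$$-1=\frac{\langle P(x),Q(y)\rangle+(r^2-\|y-x\|^2)}{R^2-r^2},$$
which has the form (1). ∎

The normalization used only (11). It therefore applies to any input-independent linear or semidefinite relaxation of a network whose dual solution has a scalar multiplier for the ball constraint. Such relaxations need no assumption on the magnitude of their coefficients.

### B.2 Bound propagation

**Proof of Proposition 3.** Call a function of $y$ *derivable* if it has the form of the right side of (1). Derivable functions are closed under nonnegative combinations.

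Start with the normalized feature $(1,y)(1,y)^\top$. Every linear inequality valid on the ball is derivable, because for a unit vector $v$ and $\delta=y-x$,
$$r+\langle v,\delta\rangle=\frac{(r^2-\|\delta\|^2)+\|\delta+rv\|^2}{2r}.$$

At each layer, enlarge the current feature map $Q$ by the blocks $Q\,\mathbf 1[z_i>0]$ and $Q\,\mathbf 1[z_i\le0]$, and by the normalized scalars $a_i$ and $b_i$, for every unit $i$ of that layer. This multiplies the dimension by $O(W)$.

Suppose that $z-l$ and $u-z$ have been derived for a unit of this layer. We may take $l\le0\le u$, which also covers units of known sign. Back-substitution uses a lower line of slope $\beta\in[0,1]$ and the upper chord. Both inequalities are derivable, since
$$a-\beta z=(1-\beta)a+\beta b,$$
$$\frac{u(z-l)}{u-l}-a=\frac{-l}{u-l}\,(u-z)\mathbf 1[z>0]+\frac u{u-l}\,(z-l)\mathbf 1[z\le0].$$
If $l=u=0$, use $-a=(u-z)\mathbf 1[z>0]$ in place of the chord.

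A bound at layer $t$ is a nonnegative combination of these inequalities from layers $t'<t$, with coefficients at most $W^{2(t-t')}$, and of one linear inequality on the ball. By induction, its multipliers have trace $W^{O(t)}$.

Suppose $F(x)>0$; the other case is symmetric. Back-substitution derives $F-\kappa$. Append the normalized feature $|F|$. Where $g(y)\ne g(x)$, we have $(F-\kappa)+|F|=-\kappa$. Dividing by $\kappa$ gives (1). ∎
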